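\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\vol}{\mathop{\rm vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Iteration Complexity of Uncoupled First-Order Methods\\ for Convex-Concave Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we consider a convex-concave problem $\min_x\max_yF(x,y)$, with $x\in\R^n$ and $y\in\R^m$, solved by two players who each observe only their own partial gradient. Neither player sees the other's point, the other's gradient, or the value of $F$. This is the information structure of the general first-order algorithm class of Zhang, Hong and Zhang, and we ask what it costs in finite dimension. Centralized cutting plane methods reach a relative duality gap $\epsilon$ in $\cO((n+m)\ln(1/\epsilon))$ iterations, but they lie outside this class. Nesting one cutting plane method in another stays in the class and takes $\cO(nm\ln^2(1/\epsilon))$ iterations. We give a deterministic uncoupled algorithm that takes $\cO((n+m)\ln^2(1/\epsilon))$ iterations, which is within one logarithmic factor of the centralized lower bound. If the players also observe the payoff, that factor disappears. With a coordinator, the same construction uses only $\cO(n\ln^2(1/\epsilon))$ gradients in $x$ and $\cO(m\ln^2(1/\epsilon))$ gradients in $y$, so each block pays for its own dimension. As an application, smooth strongly convex and strongly concave problems with condition number $\kappa$ are solved in $\cO((n+m)\ln\kappa\cdot\ln(\kappa/\epsilon))$ uncoupled iterations.
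\end{abstract}

\section{Introduction}
In this paper, we bound the number of first-order iterations needed for the saddle point problem
\begin{equation}\label{prob}
\min_{x\in X}\max_{y\in Y}F(x,y),\qquad X\subseteq\R^n,\quad Y\subseteq\R^m,
\end{equation}
when $x$ and $y$ are controlled by two players who cannot pool their observations.

The question comes from a feature of the lower bound paper of Zhang, Hong and Zhang \cite{ZHZ}. In their general pure first-order algorithm class \cite[Definition 2.4]{ZHZ}, the next $x$ is an arbitrary function of the past points $x^i$ and the past gradients $\nabla_xF(x^i,y^i)$. It may not depend on the points $y^i$ or on the gradients $\nabla_yF(x^i,y^i)$. The next $y$ is restricted in the same way. We call such algorithms \emph{uncoupled}. Gradient descent-ascent and the extra-gradient method are uncoupled, so the restriction is easy to overlook. Cutting plane methods, which are the best methods once the condition numbers are large compared with the dimension, are not. It is therefore natural to ask whether uncoupled algorithms can match them.

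We work with two problem classes.

\begin{definition}[Problem class $\cC(X,Y,V)$]\label{def:C}
The sets $X$ and $Y$ are compact and convex with nonempty interior. The function $F$ is continuous, convex in $x$ and concave in $y$. It comes with a fixed choice of a subgradient $\nabla_xF(x,y)$ and a supergradient $\nabla_yF(x,y)$ at each point, and
\begin{equation}\label{eq:V}
|\ip{\nabla_xF(x,y)}{x'-x''}|\le V,\qquad|\ip{\nabla_yF(x,y)}{y'-y''}|\le V
\end{equation}
for all $x,x',x''\in X$ and $y,y',y''\in Y$.
\end{definition}

No smoothness is required here. The second class is that of \cite{ZHZ}.

\begin{definition}[Problem class $\cF(L_x,L_y,L_{xy},\mu_x,\mu_y)$]\label{def:F}
Here $X=\R^n$ and $Y=\R^m$. The function $F$ is differentiable, $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$. The map $\nabla_xF$ is $L_x$-Lipschitz in $x$, the map $\nabla_yF$ is $L_y$-Lipschitz in $y$, and each is $L_{xy}$-Lipschitz in the other variable. We write $\kappa=\frac{L_x}{\mu_x}+\frac{L_{xy}}{\sqrt{\mu_x\mu_y}}+\frac{L_y}{\mu_y}\ge2$.
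\end{definition}

We shall construct deterministic uncoupled algorithms with iteration complexity
\[
\cO\left((n+m)\ln^2\left(\frac1\epsilon\right)\right)\mbox{ for }\cC(X,Y,V),
\]
and
\[
\cO\left((n+m)\ln\kappa\cdot\ln\left(\frac\kappa\epsilon\right)\right)\mbox{ for }\cF(L_x,L_y,L_{xy},\mu_x,\mu_y).
\]
All hidden constants in this paper are absolute. On the first class, even centralized algorithms need $\Omega((n+m)\ln(1/\epsilon))$ iterations when $X$ and $Y$ are cubes.

Three observations lead to these bounds. First, the players can keep \emph{separate} localization sets. If $F(x,y)$ is above the value of the game, the cut of the $x$-player keeps $x^*$. If it is below, the cut of the $y$-player keeps $y^*$. So at every pair of points one of the players can make progress. Second, although nobody observes $F$, it can be compared with a given level by a quadrature with logarithmically many nodes, provided that the integration starts from a point with a small duality gap. Third, the few bits that the players must exchange can be sent through the unknown function itself. A short experiment either finds a two-way channel or solves the problem.

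We now place these results in the literature. Most work following \cite{ZHZ} concerns bounds that do not depend on the dimension. The lower bound of \cite{ZHZ} is attained for bilinear coupling; see e.g.\ \cite{LPD}. For general coupling, Podlipnova et al.\ \cite{Pod} recently determined the optimal order, which agrees with the rescaled upper bound of \cite{WL} up to logarithms. Luo, Rodomanov and Stich \cite{LRS} count the two partial gradients and the communication rounds separately, in a model where the players exchange vectors.

In finite dimension, the basic tool is the center of gravity method \cite{Levin,Newman}. Cutting plane methods solve \eqref{prob} by working in $X\times Y$ and averaging the queries with the weights of an accuracy certificate \cite{NOR,JLSW}. Each cut uses both partial gradients, and each new point depends on all the cuts. When one block is small, a common alternative is to run a cutting plane method on that block around an inner solver for the other \cite{Gladin}; see \cite{FG} for recent progress when the large block is smooth and strongly convex. Nesting two cutting plane methods gives an uncoupled algorithm with $\cO(nm\ln^2(1/\epsilon))$ iterations. We know of no better earlier uncoupled bound for $\cC(X,Y,V)$ that is polylogarithmic in $1/\epsilon$.

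Our method borrows the certificates of \cite{NOR}. It also borrows from the level method for saddle points of Lemar\'echal, Nemirovskii and Nesterov \cite{LNN}, which builds separate models of the primal and dual functions and mixes the points of one player with the multipliers of the other. That method is centralized and uses exact function values. Bisection on the value of a game is likewise a standard device.

In game theory, uncoupledness was introduced by Hart and Mas-Colell \cite{HMC}, and its communication cost in finite games was studied in \cite{HM}. For zero-sum matrix games, uncoupled no-regret dynamics converge at a rate of nearly $1/k$ \cite{DDK,RS}. Those two papers note that players could signal through their moves, and they exclude such behavior on purpose. The class of \cite{ZHZ} permits it and we use it, so our algorithm is a protocol for two cooperating solvers and has no regret guarantee. Signaling alone does not answer our question. The channel that we find carries one bit per iteration, so forwarding gradients to simulate a centralized method would again take at least order $nm$ iterations.

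\vspace{0.3cm}
\textbf{Organization.} Section \ref{sec:classes} defines the algorithm classes. Section \ref{sec:channel} shows how to send messages through the coupling. Section \ref{sec:upper} constructs the algorithm, proves the main bound and three variants, and discusses their tightness. Section \ref{sec:sc} treats the strongly convex and strongly concave case, and Section \ref{sec:conclusion} concludes.

\section{Centralized and uncoupled algorithm classes}\label{sec:classes}
\subsection{The value and the duality gap}
For $F\in\cC(X,Y,V)$, let
\[
\Phi(x)=\max_{y\in Y}F(x,y),\qquad\Psi(y)=\min_{x\in X}F(x,y),\qquad\Delta(x,y)=\Phi(x)-\Psi(y).
\]
By the minimax theorem there is a saddle point $(x^*,y^*)$, with value $F^*=\Phi(x^*)=\Psi(y^*)$. Both $F^*$ and $F(x,y)$ lie in $[\Psi(y),\Phi(x)]$, so
\begin{equation}\label{eq:value}
|F(x,y)-F^*|\le\Delta(x,y).
\end{equation}
A point is an \emph{$\epsilon$-solution} if $\Delta(x,y)\le\epsilon V$. Throughout, $0<\epsilon\le1/2$ and $\Lambda=\ln(1/\epsilon)$.

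In all constructions and proofs for $\cC(X,Y,V)$ we divide $F$ by $V$, so that $V=1$. By \eqref{eq:V}, changing one of the two variables then changes $F$ by at most $1$. In particular, $\Delta\le2$ and $\Phi-F^*\le1$ everywhere.

\subsection{Algorithms without messages}
Let $\theta$ collect the public parameters: the constants of the problem class, the dimensions and the target accuracy. Each player also knows its own feasible set. A \emph{centralized} algorithm chooses each query as a function of all earlier queries and both of their partial gradients. The following class is that of \cite[Definition 2.4]{ZHZ}, with this meaning of $\theta$.

\begin{definition}[Uncoupled algorithm class]\label{def:unc}
Starting from a feasible $(x^0,y^0)$, deterministic maps $\cA_x^k,\cA_y^k$ produce the feasible queries $(x^k,y^k)$ and outputs $(\tilde x^k,\tilde y^k)$ by
\[
\begin{cases}
(x^k,\tilde x^k)=\cA_x^k\big(\theta;x^0,\nabla_xF(x^0,y^0),\dots,x^{k-1},\nabla_xF(x^{k-1},y^{k-1})\big),\\
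(y^k,\tilde y^k)=\cA_y^k\big(\theta;y^0,\nabla_yF(x^0,y^0),\dots,y^{k-1},\nabla_yF(x^{k-1},y^{k-1})\big).
\end{cases}
\]
\end{definition}

Computation between queries is free. In particular, the players may compute volumes and centroids.

\begin{example}[Independent cutting planes fail]
Let $F(x,y)=xy$ on $[-1,2]^2$, whose saddle point is $(0,0)$. Suppose that each player runs its own center of gravity method. The first query is $(1/2,1/2)$. The $y$-player sees a positive derivative and discards $\{y<1/2\}$, which contains $y^*$.
\end{example}

\begin{example}[Nested cutting planes]
The $x$-player runs $\cO(n\Lambda)$ steps of the center of gravity method on $\Phi$. At each step it waits $\cO(m\Lambda)$ iterations while the $y$-player computes an approximate best response, and it then reads an approximate subgradient of $\Phi$. Afterwards the players exchange roles to find $y$. This double loop scheme is uncoupled and takes $\cO(nm\Lambda^2)$ iterations.
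\end{example}

\subsection{Algorithms with messages}
It is convenient to design the algorithm in an intermediate class.

\begin{definition}[Protocols]
A protocol is a deterministic sequence of actions. An action is either an iteration as in Definition \ref{def:unc}, or the transmission of one bit from one player to the other. The choices of a player may depend on its own queries and gradients and on all transmitted bits. The type of the next action, and the decision to stop, depend only on $\theta$, the number of past actions and the transmitted bits. The \emph{cost} of a protocol is its number of actions.
\end{definition}

\section{Sending messages through the coupling}\label{sec:channel}
The function $F$ is unknown, and a move of one player may have no visible effect on the other. We show that this can obstruct communication only when the problem is easy.

We use Gr\"unbaum's inequality \cite{Gru}: a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Note that $1-1/e<e^{-1/3}$. The next lemma is standard \cite{NOR}, and Appendix \ref{app:br} gives the short proof.

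\begin{lemma}[Best responses from gradients]\label{lem:br}
There is a deterministic routine for the $x$-player that takes $B_x=\lceil3n\ln(2/\epsilon)\rceil$ iterations and has the following property. If the $y$-player stays at a point $y$ throughout, the routine returns $x$ with $F(x,y)-\Psi(y)\le\epsilon/2$. The symmetric statement holds for the $y$-player with $B_y=\lceil3m\ln(2/\epsilon)\rceil$.
\end{lemma}

\begin{proposition}[A channel or a solution]\label{prop:channel}
Suppose that a protocol of cost at most $T$ finds an $\epsilon$-solution of every problem in $\cC(X,Y,V)$. Then an uncoupled algorithm does so in $T+2B_x+2B_y+\cO(1)$ iterations.
\end{proposition}

\begin{proof}
The players first run the routine of Lemma \ref{lem:br} four times, each time from scratch:
\[
y^0\ \longrightarrow\ x'\ \longrightarrow\ y'\ \longrightarrow\ x''\ \longrightarrow\ y''.
\]
In each run, one player stays at the point on the left of the arrow while the other computes the response on the right. The \emph{record} of a run is the sequence of gradients seen by the responding player. Each player has two records.

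Suppose that the two records of the $x$-player differ. Since the routine is deterministic, the first difference occurs at a query $x^\dagger$ common to both runs. Thus
\[
\nabla_xF(x^\dagger,y^0)\ne\nabla_xF(x^\dagger,y'),
\]
and the $x$-player knows $x^\dagger$ and both vectors. It can now receive a bit in one iteration: it plays $x^\dagger$, while the $y$-player plays $y^0$ for $0$ and $y'$ for $1$. Likewise, if the two records of the $y$-player differ, it can receive a bit that the $x$-player encodes by playing $x'$ or $x''$.

If the records of the $x$-player agree, then $x'=x''$, so the records of the $y$-player agree as well. In one further iteration, the $y$-player plays $y^0$ if its records agree and $y'$ otherwise. The $x$-player either can read this bit or already knows that it is $0$. Hence both players know which of the following two cases holds.

If the records of the $y$-player agree, then $y''=y'$. The points $x''$ and $y'$ are then $\epsilon/2$-best responses to each other, so $\Delta(x'',y')\le\epsilon$, and the players output them. Otherwise both pairs of records differ, and bits can be sent in both directions. The players then execute the protocol, with one iteration per action.
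\end{proof}

Each message is a choice between two fixed points, so nothing is encoded in the digits of a real number.

\section{Upper bound for uncoupled algorithms}\label{sec:upper}
We now construct a protocol of cost $\cO((n+m)\Lambda^2)$. Fix $\eta=1/200$.

\subsection{Estimating increments from gradients}
Let $K=2k$ with $k=1+\lceil\ln(1/(\eta\epsilon))/\ln(1+\eta)\rceil$, so that $K=\cO(\Lambda)$. Let $0=t_0<\dots<t_K=1$ be the grid whose steps $h_i=t_i-t_{i-1}$ are proportional to $(1+\eta)^{\min\{i-1,K-i\}}$. For a convex function $\varphi$ on $[0,1]$ with subgradients $\varphi'(t)$, a \emph{scan} of $\varphi$ computes
\[
U_0=0,\qquad U_j=\sum_{i=1}^j\varphi'(t_i)h_i\quad(1\le j\le K),\qquad U_{\min}=\min_{0\le j\le K}U_j.
\]
A player can scan its own objective along a segment in $K$ iterations while the other player stays still.

\begin{lemma}[Quadrature error]\label{lem:scan}
If $|\varphi'|\le1$, then $\varphi(t_j)-\varphi(0)\le U_j$ for every $j$, and
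\[
\varphi(1)-\varphi(0)\ge U_K-\eta\,(2\epsilon+U_K-2U_{\min}).
\]
\end{lemma}

The proof is in Appendix \ref{app:scan}. The error is proportional to the variation of $\varphi$, which can be far larger than the accuracy we need. The procedure below is arranged so that a large variation always justifies a cut.

\subsection{The duel}
The protocol is a sequence of \emph{duels}. A duel has a public scale $D>\epsilon$, a public offset $s\in[-D,D]$, and an \emph{anchor} $(\bar x,\bar y)$ with $\Delta(\bar x,\bar y)\le D$. Each player knows its own half of the anchor. The scale never increases from one duel to the next. The \emph{tolerance} and the \emph{level} of the duel are
\[
\delta=5\eta D=\frac D{40},\qquad v=F(\bar x,\bar y)+s.
\]
Neither player knows $v$. By \eqref{eq:value},
\begin{equation}\label{eq:level}
|v-F^*|\le2D.
\end{equation}

The $x$-player keeps a list of all the \emph{cuts} it has made in any duel. Cut $i$ is made at a query $(x_i,y_i)$ in a duel of scale $D_i$. The $x$-player stores $x_i$, $D_i$ and $g_i=\nabla_xF(x_i,y_i)$. The $y$-player stores $y_i$, which we call the \emph{partner} of the cut. The \emph{safe set} and the \emph{working set} of the $x$-player are
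\begin{align*}
S_x&=\{x\in X:\ \ip{g_i}{x-x_i}\le5D_i\ \mbox{ for all cuts }i\mbox{ made so far}\},\\
W_x&=\{x\in S_x:\ \ip{g_i}{x-x_i}<0\ \mbox{ for all cuts }i\mbox{ of the current duel}\}.
\end{align*}
Thus $W_x=S_x$ at the start of a duel. The $y$-player keeps its own list of cuts, with the vectors $-\nabla_yF$ and with partners stored by the $x$-player. It defines $S_y$ and $W_y$ in the same way.

A duel repeats the following \emph{pass} until one player concedes. Let $x$ and $y$ be the centroids of $W_x$ and $W_y$.
\begin{enumerate}
\item The $x$-player stays at $\bar x$. The $y$-player scans $t\mapsto-F(\bar x,\bar y+t(y-\bar y))$, sets $a=-U_K-s$, and sends the integer $p=\max\{0,\lfloor a/\delta\rfloor\}$.
\item The $y$-player stays at $y$. The $x$-player scans $t\mapsto F(\bar x+t(x-\bar x),y)$. If this scan has $U_j\le-p\delta$ for some $j\ge0$, it takes the first such $j$, sets $x^+=\bar x+t_j(x-\bar x)$, and announces that the $y$-player cuts. Otherwise it sets $x^+=x$ and announces its own cut.
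\item The players query $(x^+,y)$. The announced player records a cut, and the other stores the partner. The cutting player then announces whether it \emph{concedes}. The $x$-player concedes if $\vol W_x<\eta^n\vol S_x$, and the $y$-player concedes if $\vol W_y<\eta^m\vol S_y$.
\end{enumerate}
In both outcomes of Step 2, the cut passes through the centroid of the cutting player's working set.

\begin{lemma}[The losing player cuts]\label{lem:valid}
In every pass, $p\le80$. If the $x$-player cuts, then $F(x^+,y)\ge v-2\delta$. If the $y$-player cuts, then $F(x^+,y)\le v+2\delta$.
\end{lemma}

\begin{proof}
In Step 1, every increment $\varphi(t)-\varphi(0)$ is at least $F(\bar x,\bar y)-\Phi(\bar x)\ge-D$. Lemma \ref{lem:scan} gives $U_{\min}\ge-D$. Hence $a\le2D$ and $p\delta\le2D$, that is, $p\le80$. Since $F(\bar x,y)-v=-(\varphi(1)-\varphi(0))-s$, the same lemma gives
\[
a\le F(\bar x,y)-v\le a+\eta(2\epsilon-a-s+2D)\le(1-\eta)a+\delta.
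\]
As $(1-\eta)a\le\max\{a,0\}\le(p+1)\delta$, we obtain
\begin{equation}\label{eq:step1}
F(\bar x,y)\le v+(p+2)\delta,\qquad\mbox{and}\qquad F(\bar x,y)\ge v+p\delta\ \mbox{ if }p>0.
\end{equation}

Now let $U_j$ refer to the scan of Step 2. If $U_j\le-p\delta$, then $F(x^+,y)\le F(\bar x,y)+U_j\le v+2\delta$. If there is no such $j$, then $U_K\ge U_{\min}>-p\delta$. Moreover $p>0$, because $U_0=0$. By \eqref{eq:step1} and Lemma \ref{lem:scan},
\[
F(x,y)\ge v+p\delta+(1-\eta)U_K+2\eta U_{\min}-2\eta\epsilon\ge v-\eta p\delta-2\eta\epsilon\ge v-\delta.\qedhere
\]
\end{proof}

The conclusion of Lemma \ref{lem:valid} is symmetric under exchanging the players and replacing $(F,v)$ by $(-F,-v)$. The next two lemmas use nothing else about Steps 1 and 2, so we prove them for the $x$-player only.

Let $v_i$ and $\delta_i$ be the level and tolerance of the duel in which cut $i$ was made. Convexity and Lemma \ref{lem:valid} give, for all $x\in X$,
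\begin{equation}\label{eq:cut}
F(x,y_i)\ge v_i-2\delta_i+\ip{g_i}{x-x_i}.
\end{equation}
By \eqref{eq:level} we have $v_i-2\delta_i\ge F^*-3D_i$, and therefore
\begin{equation}\label{eq:oldcut}
F(x,y_i)\ge F^*+2D_i+\big(\ip{g_i}{x-x_i}-5D_i\big).
\end{equation}

\begin{lemma}[Number of cuts]\label{lem:count}
During the first $J$ duels, the $x$-player makes $\cO(n(J+\Lambda))$ cuts and the $y$-player makes $\cO(m(J+\Lambda))$ cuts. In particular, every duel ends.
\end{lemma}

\begin{proof}
By convexity, every $x\in(1-\epsilon)x^*+\epsilon X$ has $\Phi(x)\le F^*+\epsilon$. Since $\epsilon<D_i$, inequality \eqref{eq:oldcut} shows that such an $x$ lies in $S_x$. Thus at all times
\begin{equation}\label{eq:vol}
\vol S_x\ge\epsilon^n\vol X.
\end{equation}
Until the $x$-player concedes, $W_x$ therefore has positive volume and its centroid is defined.

A cut replaces $W_x$ by its intersection with an open half-space through its centroid, or by the empty set if $g_i=0$. Consider a duel in which the $x$-player has made $c\ge1$ cuts. Let $S^-$ be its safe set at the start of the duel and $S^+$ its safe set after these cuts. Just before the last of them it had not conceded, so at that moment
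\[
\eta^n\vol S^+\le\vol W_x\le e^{-(c-1)/3}\vol S^-.
\]
Hence $c\le1+3n\ln(1/\eta)+3\ln(\vol S^-/\vol S^+)$. The last term telescopes over the duels. By \eqref{eq:vol}, the total number of cuts is at most $J(1+3n\ln200)+3n\Lambda$.
\end{proof}

The conceding player does not learn a good point for itself. It learns how its opponent should mix the stored partners.

\begin{lemma}[Concession]\label{lem:concede}
Suppose that the $x$-player concedes, having made $T_x$ cuts in all duels so far. It can then send $\cO(T_x+n\Lambda)$ bits from which the $y$-player computes $\hat y\in Y$ with $\Psi(\hat y)\ge v-5\delta$. Symmetrically, if the $y$-player concedes after $T_y$ cuts, then $\cO(T_y+m\Lambda)$ bits give the $x$-player a point $\hat x\in X$ with $\Phi(\hat x)\le v+5\delta$.
\end{lemma}

\begin{proof}
The $x$-player knows the affine functions
\[
\ell_i(x)=\begin{cases}\ip{g_i}{x-x_i}+2\delta,&\mbox{for cuts of the current duel},\\ \ip{g_i}{x-x_i}-5D_i,&\mbox{for earlier cuts}.\end{cases}
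\]
We apply \eqref{eq:cut} to the current cuts. To the earlier cuts we apply \eqref{eq:oldcut} together with $F^*+2D_i\ge F^*+2D\ge v$. This gives
\begin{equation}\label{eq:minorant}
F(x,y_i)\ge v-4\delta+\ell_i(x)\qquad\mbox{for all }i\mbox{ and all }x\in X.
\end{equation}

We claim that no $x\in X$ has $\ell_i(x)<0$ for all $i$. Such an $x$ would lie in $S_x$. For every $w\in S_x$ and every current cut $i$, we would have
\[
\ip{g_i}{(1-\eta)x+\eta w-x_i}<-2(1-\eta)\delta+5\eta D<0.
\]
Then $(1-\eta)x+\eta S_x\subseteq W_x$, which contradicts $\vol W_x<\eta^n\vol S_x$.

By Helly's theorem, at most $n+1$ of the convex sets $\{x\in X:\ell_i(x)<0\}$ already have empty intersection. By the minimax theorem, there is a probability vector $\lambda$ supported on these indices with $\sum_i\lambda_i\ell_i\ge0$ on $X$. Then \eqref{eq:minorant} gives $\sum_i\lambda_iF(x,y_i)\ge v-4\delta$ for all $x\in X$.

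Let $N=\lceil(n+1)/\delta\rceil$. Round each $N\lambda_i$ down to an integer $k_i$, and add the deficit to one index in the support, so that $\sum_ik_i=N$. Passing from $\lambda_i$ to $k_i/N$ moves a probability mass of at most $(n+1)/N\le\delta$. The function $F(x,\cdot)$ is concave and varies by at most $1$. Hence $\hat y=\sum_ik_iy_i/N$ satisfies $F(x,\hat y)\ge v-5\delta$ for all $x\in X$.

The $x$-player sends $k_1,\dots,k_{T_x}$ in a prefix-free code that uses at most $1+2\log_2(1+k_i)$ bits for $k_i$. At most $n+1$ of these integers are nonzero. By concavity of the logarithm, the total length is at most
\[
T_x+2(n+1)\log_2\left(1+\frac N{n+1}\right)=\cO(T_x+n\Lambda),
\]
where we used $\delta>\epsilon/40$.
\end{proof}

\subsection{Upper bounding the duality gap}
Three duels suffice to halve the duality gap of the anchor. This yields our main result.

\begin{theorem}\label{thm:main}
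There is a deterministic uncoupled algorithm that finds an $\epsilon$-solution of every problem in $\cC(X,Y,V)$ in $\cO\big((n+m)\ln^2(1/\epsilon)\big)$ iterations.
\end{theorem}

\begin{proof}
We describe a protocol. Start with $(\bar x,\bar y)=(x^0,y^0)$ and $D=2$. While $D>\epsilon$, perform the following \emph{phase}, at the start of which $\Delta(\bar x,\bar y)\le D$.

Set $(\hat x,\hat y)=(\bar x,\bar y)$, $s_-=-D$ and $s_+=D$. With $\bar F=F(\bar x,\bar y)$, we have
\begin{equation}\label{eq:bracket}
\Psi(\hat y)\ge\bar F+s_--5\delta,\qquad\Phi(\hat x)\le\bar F+s_++5\delta.
\end{equation}
Play three duels with anchor $(\bar x,\bar y)$ and scale $D$, each with the current offset $s=(s_-+s_+)/2$. If the $x$-player concedes, replace $\hat y$ by the point from Lemma \ref{lem:concede} and set $s_-=s$. If the $y$-player concedes, replace $\hat x$ and set $s_+=s$. Both updates preserve \eqref{eq:bracket}. After the three duels $s_+-s_-=D/4$, so
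\[
\Delta(\hat x,\hat y)\le D/4+10\delta=D/2.
\]
Take $(\hat x,\hat y)$ as the new anchor and halve $D$. The final anchor is an $\epsilon$-solution.

There are $J=3\lceil\log_2(2/\epsilon)\rceil=\cO(\Lambda)$ duels. Every pass makes one cut, so by Lemma \ref{lem:count} there are $\cO((n+m)\Lambda)$ passes. A pass takes $2K+1=\cO(\Lambda)$ iterations and $\cO(1)$ bits. Each of the $J$ concessions takes $\cO((n+m)\Lambda)$ bits. The total cost is therefore $\cO((n+m)\Lambda^2)$. The order of the actions, the numbers of cuts, and the values of $D$ and $s$ are all determined by the transmitted bits, so this is a protocol. Proposition \ref{prop:channel} completes the proof.
\end{proof}

\subsection{Other cost and oracle models}
The first variant concerns centralized algorithms that may evaluate one partial gradient without the other. A cutting plane method on $X\times Y$ evaluates each of them $\cO((n+m)\Lambda)$ times. Nesting lowers one count to $\cO(m\Lambda)$ and raises the other to $\cO(nm\Lambda^2)$. Both counts can in fact be nearly optimal at once.

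\begin{theorem}[Separate gradient counts]\label{thm:sep}
A centralized algorithm finds an $\epsilon$-solution of every problem in $\cC(X,Y,V)$ with $\cO(n\Lambda^2)$ evaluations of $\nabla_xF$, $\cO(m\Lambda^2)$ evaluations of $\nabla_yF$, and no function values.
\end{theorem}

\begin{proof}
Exchanging the players if necessary, assume $m\le n$, and run the protocol above. It evaluates $\nabla_xF$ at most $\cO((n+m)\Lambda^2)=\cO(n\Lambda^2)$ times. It needs $\nabla_yF$ only in Step 1 and in the cuts of the $y$-player. The result of Step 1 can be reused until the $y$-player cuts or a new duel begins, which happens $\cO(m\Lambda)$ times.
\end{proof}

The second variant allows either block to have very high dimension. Suppose that $X$ and $Y$ have Euclidean diameters at most $R_x$ and $R_y$, and that $\|\nabla_xF\|\le M_x$ and $\|\nabla_yF\|\le M_y$, where these four positive constants are public. Define
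\[
N_x=\min\left\{n\Lambda,\ \Lambda+\Big(\frac{M_xR_x}{\epsilon V}\Big)^2\right\},\qquad
N_y=\min\left\{m\Lambda,\ \Lambda+\Big(\frac{M_yR_y}{\epsilon V}\Big)^2\right\}.
\]

\begin{theorem}[Arbitrary dimensions]\label{thm:mixed}
Under these assumptions, an uncoupled algorithm finds an $\epsilon$-solution in $\cO((N_x+N_y)\Lambda)$ iterations.
\end{theorem}

\begin{proof}
Lemma \ref{lem:valid} holds for arbitrary points $x\in X$ and $y\in Y$ in place of the centroids. Lemmas \ref{lem:count} and \ref{lem:concede} for one player do not depend on how the other chooses its points. We may therefore change the rule of each player separately.

Suppose that the second term attains the minimum in $N_x$. In each duel, let $c=\lceil(M_xR_x/\delta)^2\rceil$. The $x$-player starts from any point of $X$. After cut $i$, it moves to the projection of $x_i-R_xg_i/(M_x\sqrt c)$ onto $X$. It concedes after $c$ cuts. The standard estimate for projected subgradient steps gives
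\[
\frac1c\sum_i\ip{g_i}{x_i-x}\le\frac{M_xR_x}{\sqrt c}\le\delta\qquad\mbox{for all }x\in X.
\]
By \eqref{eq:cut}, the average $\hat y$ of the $c$ partners satisfies $\Psi(\hat y)\ge v-3\delta$, and no weights need to be sent. The tolerances decrease geometrically, so the $x$-player makes $\cO(N_x)$ cuts in total. The same steps with $\delta=\epsilon/2$, followed by averaging the queries, replace Lemma \ref{lem:br} with $B_x=\cO(N_x)$. The $y$-player is treated in the same way. The count in the proof of Theorem \ref{thm:main} now gives the claim.
\end{proof}

The third variant removes the extra logarithm when function values are available.

\begin{theorem}[Observed payoffs]\label{thm:payoff}
If both players also observe $F(x^k,y^k)$ in each iteration, then $\cO((n+m)\ln(1/\epsilon))$ iterations suffice in Theorem \ref{thm:main}.
\end{theorem}

\begin{proof}
Replace $\bar F$ by a public number. It is $F(x^0,y^0)$ at first, and it is increased by $(s_-+s_+)/2$ after each phase. By \eqref{eq:bracket}, the new number satisfies
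\[
\bar F-D/4\le\Psi(\hat y)\le F^*\le\Phi(\hat x)\le\bar F+D/4,
\]
where $D$ is the scale of the completed phase. Hence \eqref{eq:level} and \eqref{eq:bracket} hold in the next phase, with the public level $v=\bar F+s$.

A pass now queries the two centroids. The $x$-player cuts if $F(x,y)\ge v$, and otherwise the $y$-player cuts. This takes one iteration and one bit, and the inequalities of Lemma \ref{lem:valid} hold trivially. The points $\hat x$ and $\hat y$ are no longer needed during the run. So each player sends only the weights of its last concession, if any, and does so at the end. The cost is $\cO((n+m)\Lambda)$, and the proof of Proposition \ref{prop:channel} applies unchanged.
\end{proof}

\subsection{Tightness of the bounds}
Taking $F(x,y)=f(x)$ or $F(x,y)=-g(y)$ transfers the classical lower bounds for convex minimization to our setting. They hold for centralized algorithms that also observe function values.

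\textbf{Case 1: cubes.} For $\epsilon$ below an absolute constant, minimizing a convex function that is $1$-Lipschitz in the $\ell_\infty$ norm on $[-1,1]^n$ to accuracy $\epsilon$ requires $\Omega(n\ln(1/\epsilon))$ first-order queries in the worst case \cite{NY,BGP}. These instances satisfy \eqref{eq:V} with $V=2$. Hence Theorem \ref{thm:payoff} is optimal up to a constant factor. Theorem \ref{thm:main} and both counts in Theorem \ref{thm:sep} are optimal up to a factor $\cO(\Lambda)$.

\textbf{Case 2: Euclidean balls.} Minimizing an $M_x$-Lipschitz convex function on a ball of diameter $R_x$ to accuracy $\epsilon V$ requires $\Omega(\min\{n,(M_xR_x/(\epsilon V))^2\})$ queries, once $M_xR_x/(\epsilon V)$ exceeds an absolute constant \cite{NY}. Hence, with $V=\max\{M_xR_x,M_yR_y\}$, Theorem \ref{thm:mixed} is optimal up to a factor $\cO(\Lambda^2)$ for all dimensions. This includes the regime where one block is small and the other is very large.

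\section{Application to strongly convex and strongly concave problems}\label{sec:sc}
For $z=(x,y)$, write $\|z\|_\mu^2=\mu_x\|x\|^2+\mu_y\|y\|^2$. We assume that a bound $R\ge\|z^0-z^*\|_\mu$ is among the public parameters.

\begin{corollary}\label{cor:sc}
For every problem in $\cF(L_x,L_y,L_{xy},\mu_x,\mu_y)$, a deterministic uncoupled algorithm finds $z$ with $\|z-z^*\|_\mu\le\epsilon R$ in $\cO\big((n+m)\ln\kappa\cdot\ln(\kappa/\epsilon)\big)$ iterations.
\end{corollary}

\begin{proof}
Each player rescales its own variable so that $\mu_x=\mu_y=1$, which leaves $\kappa$ unchanged. Let $X$ and $Y$ be the balls of radius $R$ around $x^0$ and $y^0$. They contain $x^*$ and $y^*$. Since $\nabla F(z^*)=0$, both partial gradients have norm at most $2\kappa R$ on $X\times Y$. The restricted problem thus lies in $\cC(X,Y,4\kappa R^2)$.

Apply Theorem \ref{thm:main} with accuracy $1/(8\kappa^3)$. After a publicly known number $\cO((n+m)\ln^2\kappa)$ of iterations, the output $z=(x,y)$ satisfies
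\[
\tfrac12\|z-z^*\|^2\le F(x,y^*)-F(x^*,y)\le\Delta(x,y)\le\frac{R^2}{2\kappa^2},
\]
where $\Delta$ is the gap of the restricted problem. Each player now centers a ball of radius $R/\kappa$ at its own output, and the procedure is repeated. It suffices to make $\lceil\ln(1/\epsilon)/\ln\kappa\rceil$ runs.
\end{proof}

\begin{remark}
When $L_x/\mu_x\ge n^2$ and $L_y/\mu_y\ge m^2$, decoupled quadratic problems already require $\Omega(n+m)$ iterations for a small constant $\epsilon$ \cite{NY}. In that regime Corollary \ref{cor:sc} is tight up to logarithmic factors. The corollary also limits the range of the lower bound $\Omega(Q\ln(1/\epsilon))$ of \cite{ZHZ}, where $Q=\big(\frac{L_x}{\mu_x}+\frac{L_{xy}^2}{\mu_x\mu_y}+\frac{L_y}{\mu_y}\big)^{1/2}$. For $\epsilon\le1/\kappa$, such a bound can hold for uncoupled algorithms that know $R$ only if $n+m=\Omega(Q/\ln\kappa)$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
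We have shown that two players who see only their own partial gradients can solve a convex-concave saddle point problem in a number of iterations that is linear in $n+m$, where nesting gives the product $nm$. The bound is within one logarithmic factor of the centralized optimum, and it matches that optimum when payoffs are observed. We do not know whether the extra factor is necessary when only gradients are observed. Our bounds count oracle calls and ignore arithmetic, and the channel relies on the oracle giving the same answer to the same query. The separate localization sets rely on the zero-sum structure. It remains open whether a nearly linear uncoupled bound holds for general monotone games, or even for two players who minimize one jointly convex function.

\begin{thebibliography}{99}

\bibitem{BGP} G.~Braun, C.~Guzm\'an, and S.~Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. {\em IEEE Transactions on Information Theory}, 63(7):4709--4724, 2017.

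\bibitem{DDK} C.~Daskalakis, A.~Deckelbaum, and A.~Kim. Near-optimal no-regret algorithms for zero-sum games. {\em Games and Economic Behavior}, 92:327--348, 2015.

\bibitem{FG} I.~Fomin and A.V.~Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. {\em arXiv:2609.32441}, 2026.

\bibitem{Gladin} E.~Gladin, A.~Sadiev, A.~Gasnikov, P.~Dvurechensky, A.~Beznosikov, and M.~Alkousa. Solving smooth min-min and min-max problems by mixed oracle algorithms. In {\em Mathematical Optimization Theory and Operations Research: Recent Trends}, 2021.

\bibitem{Gru} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. {\em Pacific Journal of Mathematics}, 10:1257--1261, 1960.

\bibitem{HM} S.~Hart and Y.~Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. {\em Games and Economic Behavior}, 69(1):107--126, 2010.

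\bibitem{HMC} S.~Hart and A.~Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. {\em American Economic Review}, 93(5):1830--1836, 2003.

\bibitem{JLSW} H.~Jiang, Y.T.~Lee, Z.~Song, and S.C.~Wong. An improved cutting plane method for convex optimization, convex-concave games and its applications. {\em arXiv:2004.04250}, 2020.

\bibitem{LNN} C.~Lemar\'echal, A.~Nemirovskii, and Yu.~Nesterov. New variants of bundle methods. {\em Mathematical Programming}, 69:111--147, 1995.

\bibitem{Levin} A.Yu.~Levin. On an algorithm for the minimization of convex functions. {\em Soviet Mathematics Doklady}, 6:286--290, 1965.

\bibitem{LRS} R.~Luo, A.~Rodomanov, and S.U.~Stich. Efficient gradient methods for distributed saddle problems. {\em arXiv:2605.18604}, 2026.

\bibitem{NOR} A.~Nemirovski, S.~Onn, and U.G.~Rothblum. Accuracy certificates for computational problems with convex structure. {\em Mathematics of Operations Research}, 35(1):52--78, 2010.

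\bibitem{NY} A.~Nemirovsky and D.B.~Yudin. {\em Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Newman} D.J.~Newman. Location of the maximum on unimodal surfaces. {\em Journal of the ACM}, 12(3):395--398, 1965.

\bibitem{Pod} I.~Podlipnova, I.~Dorofeev, Y.~Dorn, N.T.~Nguyen, I.~Fomin, and A.~Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. {\em arXiv:2612.50851}.

\bibitem{RS} A.~Rakhlin and K.~Sridharan. Optimization, learning, and games with predictable sequences. {\em arXiv:1311.1869}, 2013.

\bibitem{LPD} K.K.~Thekumparampil, N.~He, and S.~Oh. Lifted primal-dual method for bilinearly coupled smooth minimax optimization. {\em arXiv:2201.07427}, 2022.

\bibitem{WL} Y.~Wang and J.~Li. Improved algorithms for convex-concave minimax optimization. {\em arXiv:2006.06359}, 2020.

\bibitem{ZHZ} J.~Zhang, M.~Hong, and S.~Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. {\em Mathematical Programming}, 194:901--935, 2022. {\em arXiv:1912.07481}.

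\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:br}}\label{app:br}
Start with $W=X$. In step $i$, query the centroid $x_i$ of $W$, read $g_i=\nabla_xF(x_i,y)$, and intersect $W$ with $\{x:\ip{g_i}{x-x_i}<0\}$. If $g_i=0$, then $W$ becomes empty, and the remaining steps repeat the same query. By Gr\"unbaum's inequality, $\vol W<(\epsilon/2)^n\vol X$ after $B_x$ steps.

Fix $x\in X$. The set $x+\frac\epsilon2(X-x)\subseteq X$ is too large to lie in $W$. So there are $w\in X$ and $i$ with $\ip{g_i}{x+\frac\epsilon2(w-x)-x_i}\ge0$. By \eqref{eq:V}, this gives $\ip{g_i}{x_i-x}\le\epsilon/2$. By the minimax theorem, there is a probability vector $\lambda$ with
\[
\sum_i\lambda_i\ip{g_i}{x_i-x}\le\epsilon/2\qquad\mbox{for all }x\in X.
\]
Choose $\lambda$ by a fixed rule from the observed data, and return $\hat x=\sum_i\lambda_ix_i$. By convexity, $F(\hat x,y)-F(x,y)\le\epsilon/2$ for all $x\in X$. \qed

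\section{Proof of Lemma \ref{lem:scan}}\label{app:scan}
The largest step of the grid is $(1+\eta)^{k-1}h_1\le1$, so $h_1=h_K\le\eta\epsilon$. Consecutive steps satisfy $|h_{i+1}-h_i|\le\eta h_i$. By convexity,
\[
\varphi'(t_{i-1})h_i\le\varphi(t_i)-\varphi(t_{i-1})\le\varphi'(t_i)h_i.
\]
Summing the right inequality gives the first claim. Summing the left one gives
\begin{align*}
U_K-(\varphi(1)-\varphi(0))&\le\sum_{i=1}^K\big(\varphi'(t_i)-\varphi'(t_{i-1})\big)h_i\\
&=\varphi'(t_K)h_K-\varphi'(t_0)h_1+\sum_{i=1}^{K-1}\varphi'(t_i)(h_i-h_{i+1})\\
&\le2\eta\epsilon+\eta\sum_{i=1}^K|\varphi'(t_i)|h_i.
\end{align*}
The numbers $\varphi'(t_i)$ are nondecreasing, so the negative terms $\varphi'(t_i)h_i$ come first and add up to $U_{\min}$. The last sum therefore equals $U_K-2U_{\min}$, which proves the second claim. \qed

\end{document}
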